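\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}

\title{The worst-case price of unknown group boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Regression under group heterogeneity is one of many problems that become easier when the groups are labelled. We determine what the labels are worth in the worst case. Let $n$ independent observations form at most $k\le n/m$ consecutive groups, each identically distributed and of length at least a known $m\ge2$. The boundaries are unknown and the group distributions are arbitrary. Put $N^*=n/\{m\sqrt{k\min(k,m)}\}$. We show that any test, or any estimator with values in a separable Hilbert space, that has a given accuracy with probability $0.99$ from $N\le cN^*$ labelled groups of size $m$ can be converted into a procedure for the unsegmented sequence. With probability $0.8$, the error grows by a factor of at most twelve. Conversely, for all $n$, $k$ and $m$, some testing problem can be solved from $CN^*$ labelled groups but not from the sequence. Both constants are absolute. For such problems, missing boundaries therefore at most square the required number of observations, up to a constant factor, and this is sharp. For loss in an arbitrary separable metric space and any $\delta\in(0,1]$, a conversion exists when $N(N\log_2m)^\delta\le c_\delta N^*$, with an error factor depending on $\delta$. The results concern sample size only, and the conversion can take exponential time.
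\end{abstract}

\section{Introduction}
In regression analysis, a shifting intercept is usually removed by comparing observations that share it. Two observations from the same group are enough to eliminate the intercept from a linear or logistic model. A few observations per group can also identify an error distribution or the components of a nonparametric mixture \citep{neyman1948,chamberlain1980,kotlarski1967,vandermeulen2019}. These methods need to know which observations belong together. In a pollution record or a financial series, the order of the observations is available, but the times at which the regime changes are not.

Existing methods respond in three ways. The first is to estimate the change points, which requires sufficiently long groups or sufficiently large jumps \citep{verzelen2023}. The second is to cut the sequence into windows of length $m$ and regard those that contain a change point as outliers; see \cite{chen2016} for a general theory of contamination. An arbitrary estimator is protected in this way when it uses at most about $n/(mk)$ windows, where $k$ is the number of groups. This number stays bounded if the groups have bounded length. The third is to cancel the bias of a particular statistic. \cite{muller1999} and \cite{hao2023} do this for the error variance, and \cite{liu2025} do it for autocovariances. The last two papers, which are closest to ours, allow frequent changes but treat quadratic statistics under shifts in the mean.

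Latent consecutive groups are also a common sampling model in statistics under sublinear expectation \citep{peng2019,lin2016,yang2023}. In this setting, \cite{li2026} propose the EMMB method, which fits a separate intercept in each small window. Their theory assumes identically distributed covariates and windows aligned with the groups, and they argue that the at most $k-1$ misaligned windows are harmless when the groups are long. This raises a question that goes beyond any one model. How much of what can be done with labelled groups can be done without the labels, and how does the answer depend on $k$?

We answer this question up to absolute constants for tests and for estimation in a Hilbert norm. Assume only that the observations are independent and form at most $k$ consecutive identically distributed groups, each of length at least a known $m\ge2$. Then, in the worst case over problems, $n$ unsegmented observations are worth
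\begin{equation}\label{eq:Nstar}
N^*=\frac{n}{m\sqrt{k\min(k,m)}}
\end{equation}
labelled groups of size $m$. For the upper bound we develop the Signed Moving Block (SMB) method. It uses the labelled estimator as a black box and loses only constants in accuracy and confidence. It needs no smoothness, no moment conditions and no bound on the dimension or on the jumps. For fixed $m$, it replaces the order $n/k$ of the outlier argument by $n/\sqrt{k}$, which is never smaller than $\sqrt n$.

The lower bound matches \eqref{eq:Nstar} jointly in $n$, $k$ and $m$. Once $k$ exceeds an absolute constant, the hard problems can be solved from the same data if the boundaries are revealed. For $m=2$, the slope of a linear model is already such a problem when the errors are bounded but may depend on the covariate. We also extend the upper bound to every separable metric loss, giving up an arbitrarily small power of $N\log_2m$.

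Section \ref{sec:2} describes the model and the SMB method. Section \ref{sec:3} states the upper and lower bounds. Section \ref{sec:4} applies them to linear regression, and Section \ref{sec:5} lists what remains open. All proofs are in the Appendix.

\section{Methodology}\label{sec:2}

\subsection{Model setup}
We observe $Z_1,\ldots,Z_n$ in a measurable space $\cZ$. The leading example is $Z_i=(\mathbf{x}_i,y_i)$ with
\begin{equation}\label{eq:lr}
y_i=\mathbf{x}_i^\top\bm\beta+\nu_i+\varepsilon_i,
\end{equation}
where the intercept and the distributions of the covariates and errors may all change between groups.

\begin{assumption}\label{assum:groups}
The observations are independent, and $Z_i$ has distribution $P_i$. The set $\{1,\ldots,n\}$ is a union of at most $k$ disjoint intervals, called groups, on each of which $P_i$ is constant. Every group has length at least $m$, where $m\ge2$ is known and $k\le n/m$.
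\end{assumption}

We call $(P_1,\ldots,P_n)$ a configuration. Taking $k=\lfloor n/m\rfloor$ leaves the number of groups unrestricted. Our benchmark is the usual panel sample from the same population of groups.

\begin{definition}[Labelled groups]\label{def:labelled}
A labelled group is a draw from
\[
M=\frac1n\sum_{i=1}^nP_i^{\otimes m}.
\]
A labelled estimator is a measurable map $\tilde\vartheta$ from $(\cZ^m)^N$ to a separable metric space. At a given configuration, it is $r$-accurate for a point $\vartheta$ of that space if
\[
M^{\otimes N}\{\dist(\tilde\vartheta,\vartheta)\le r\}\ge0.99 .
\]
\end{definition}

The target $\vartheta$ may be a common parameter such as $\bm\beta$. It may also be a feature of the population of groups, such as the distribution of the intercepts.

We write $[a,b]$ for an interval of integers and $\TV$ for total variation distance. Unless they carry a subscript, $c$ and $C$ are positive absolute constants whose values may change from line to line.

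\subsection{Our approach: SMB}\label{sec:2.2}
The method builds a random signed measure $\hat Q$ that stands in for $M^{\otimes N}$, and then integrates a function of $\tilde\vartheta$ against it.

\medskip
\noindent\textbf{Step 1. A signed substitute for one labelled group}

A window is an interval of $m$ indices. For a set $A$ of $m$ indices, let $\delta_A$ be the uniform distribution on the $m!$ orderings of $(Z_j)_{j\in A}$. For $m\le i\le n-m+1$, define
\begin{equation}\label{eq:xi}
\xi_i=\sum_{a=0}^{m-1}\delta_{[i-a,\,i-a+m-1]}-\sum_{a=1}^{m-1}\delta_{[i-a,\,i-a+m]\setminus\{i\}} .
\end{equation}
This signed measure has total mass one. For $m=2$ it is $\delta_{\{i-1,i\}}+\delta_{\{i,i+1\}}-\delta_{\{i-1,i+1\}}$. Integrating $(z-z')^2/2$ against it and averaging over $i$ gives, apart from end terms, the lag-two variance estimator of \cite{hao2023}.

\medskip
\noindent\textbf{Step 2. A signed substitute for $N$ labelled groups}

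Let $L=\lfloor n/(2m)\rfloor-2$ and $\rho=80N/L$. For $1\le l\le L$, form the block $B_l=[2ml+1,2m(l+1)]$ and set
\begin{equation}\label{eq:zeta}
\zeta_l=\begin{cases}
\dfrac1{2m}\displaystyle\sum_{i\in B_l}\xi_i,& 225m\rho\le1,\\[3mm]
\delta_{[2ml+1,\,2ml+m]},&225m\rho>1,
\end{cases}
\qquad\quad
\omega_l=(1-\rho)\delta_*+\rho\,\zeta_l .
\end{equation}
Here $\delta_*$ is the unit mass at a blank symbol $*$. Toss fair coins $u_0,\ldots,u_L\in\{0,1\}$, and call block $l$ active if $u_{l-1}=0$ and $u_l=1$. No two active blocks are adjacent. Draw a uniformly random order of the blocks.

Given an entry in $\cZ^m\cup\{*\}$ for each active block, let $S$ return the first $N$ entries in this order that are not blank. If there are fewer than $N$, it returns a fixed default. Define $\hat Q$ as the image of $\bigotimes_{l\text{ active}}\omega_l$ under $S$. It has finite support and total mass one.

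\medskip
\noindent\textbf{Step 3. The estimator}

Suppose that $\tilde\vartheta$ takes values in a separable Hilbert space, and fix $r>0$. The Gaussian kernel is positive definite on this space \citep{schoenberg1938}. Hence there is a continuous map $\Phi$ into another separable Hilbert space with
\[
\langle\Phi(a),\Phi(b)\rangle=\exp\{-\|a-b\|^2/(200r^2)\}.
\]
Put $\hat\Phi=\int\Phi(\tilde\vartheta)\,d\hat Q$. Let $\hat\vartheta$ be the first point $a$ of a fixed countable dense set for which $\|\hat\Phi-\Phi(a)\|<1/2$, and let $\hat\vartheta=0$ if there is none.

\begin{remark}
Undoing a corruption by signed weights is a familiar device when the corruption mechanism is known \citep{vanrooyen2018}. A product of $N$ such corrections can have variance exponential in $N$. Step 2 avoids this by averaging over sparse selections of blocks, in the spirit of the $U$-statistics of \cite{hoeffding1948}.
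\end{remark}

The three steps are collected in Algorithm \ref{alg:SMB}. None of them uses $k$.

\begin{algorithm}
\caption{SMB approach}\label{alg:SMB}
\begin{algorithmic}[1]
\Statex \textbf{Input:} data $Z_1,\ldots,Z_n$, group size $m$, estimator $\tilde\vartheta$ for $N$ labelled groups, accuracy $r$
\State $L\gets\lfloor n/(2m)\rfloor-2$ and $\rho\gets80N/L$
\State Compute $\omega_1,\ldots,\omega_L$ from \eqref{eq:xi} and \eqref{eq:zeta}
\State Draw the active blocks and the random order
\State $\hat Q\gets$ image of $\bigotimes_{l\text{ active}}\omega_l$ under $S$
\State $\hat\Phi\gets\int\Phi(\tilde\vartheta)\,d\hat Q$
\Statex \textbf{Output:} a point $\hat\vartheta$ with $\|\hat\Phi-\Phi(\hat\vartheta)\|<1/2$, or $0$ if there is none
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:3}

\subsection{Theoretical properties of $\hat Q$ and $\hat\vartheta$}
Let $\bar B_l$ be the set of indices within distance $m-1$ of $B_l$. We call block $l$ clean if $\bar B_l$ lies inside one group, and we put $M_l=(2m)^{-1}\sum_{i\in B_l}P_i^{\otimes m}$. The first lemma shows that Step 1 is unbiased wherever the boundaries lie. It also shows that averaging over a block inflates second moments by a factor of order $m$ only.

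\begin{lemma}\label{lem:block}
Under Assumption \ref{assum:groups}, $\E\xi_i=P_i^{\otimes m}$. For each block there is a probability measure $\lambda_l$ on $\cZ^m$, equal to $M_l$ if the block is clean, such that every bounded measurable $h$ satisfies
\[
\E\Bigl(\frac1{2m}\sum_{i\in B_l}\int h\,d\xi_i\Bigr)^2\le225\,m\int h^2\,d\lambda_l .
\]
\end{lemma}

The next theorem says that, in mean square, integration against $\hat Q$ is almost as good as evaluation at a labelled sample.

\begin{theorem}[Mean square comparison]\label{thm:compare}
Suppose that Assumption \ref{assum:groups} holds and $N\le cN^*$. For every bounded measurable map $\phi$ from $(\cZ^m)^N$ to a separable Hilbert space,
\[
\E\Bigl\|\int\phi\,d\hat Q\Bigr\|^2\le\int\|\phi\|^2\,dM^{\otimes N}+\Bigl(C\frac{N}{N^*}+e^{-16N}\Bigr)\sup\|\phi\|^2 .
\]
\end{theorem}

In the proof, a clean block costs nothing, and each of the at most $2k$ other blocks costs $\min(\rho,225m\rho^2)$. Since $\rho$ is of order $mN/n$, keeping the total cost small gives \eqref{eq:Nstar}.

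\begin{theorem}[Accuracy of $\hat\vartheta$]\label{thm:upper}
Let $N\le cN^*$, and let $\tilde\vartheta$ be any labelled estimator with values in a separable Hilbert space. At every configuration satisfying Assumption \ref{assum:groups}, and for every $\vartheta$ for which $\tilde\vartheta$ is $r$-accurate at that configuration,
\[
P\bigl(\|\hat\vartheta-\vartheta\|\le12r\bigr)\ge0.8 .
\]
\end{theorem}

A test is the case of values in $\{0,1\}$, where we take $r=1/25$ and round. Since $N^*\ge\sqrt n/m$, the condition $n\ge C(mN)^2$ is sufficient for every $k$. Thus the number of observations is at most squared, up to a constant factor that does not depend on $m$ or on the problem.

\subsection{Optimality of $N^*$}
A labelled sample is drawn with replacement, so it may visit a group twice. To show that the loss is due to the missing boundaries and not to such repeats, we use problems that a single informative group can settle.

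\begin{definition}[Separating problem]\label{def:sep}
A separating problem for $(n,k,m,N)$ consists of a rule $\psi:\cZ^m\to\{0,1,?\}$ and two sets $\cC_0,\cC_1$ of configurations satisfying Assumption \ref{assum:groups}, with the following properties.
\begin{enumerate}[(i)]
\item On $\cC_\vartheta$, we have $M(\psi=1-\vartheta)=0$ and $M(\psi=\vartheta)\ge5/N$.
\item Every test of $\cC_0$ against $\cC_1$ based on $Z_1,\ldots,Z_n$, randomized or not, errs with probability at least $0.4$ at some configuration.
\item On $\cC_\vartheta$, with probability at least $0.99$, the rule $\psi$ returns $\vartheta$ on the first $m$ observations of some true group.
\end{enumerate}
\end{definition}

By (i), the first answer other than $?$ among $N$ labelled groups exists and equals $\vartheta$ with probability at least $1-e^{-5}>0.99$. By (iii), the sequence itself determines $\vartheta$ with probability $0.99$ once its boundaries are known.

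\begin{theorem}[Optimality of $N^*$]\label{thm:lower}
There are absolute constants $C$ and $k_0$ with the following property. If $m\ge2$, $k\ge k_0$, $n\ge km$ and $N\ge CN^*$, then a separating problem exists on a finite set $\cZ$. If instead $1\le k<k_0$, there is a problem satisfying (i) and (ii).
\end{theorem}

Theorem \ref{thm:upper} therefore fails for every $(n,k,m)$ if $c$ is replaced by a large constant. The factor $\sqrt k$ also persists when the groups are longer than the labelled estimator needs.

\begin{proposition}\label{prop:long}
Fix $w\ge2$. If $k\ge k_w$, $n\ge kw$ and $N\ge C_wn/\sqrt k$, then there is a separating problem for $(n,k,2,N)$ in which every group has length at least $w$. The constants $k_w$ and $C_w$ depend only on $w$.
\end{proposition}

\subsection{Extension to arbitrary metric losses}
Step 3 relies on the Hilbert structure, which losses such as the supremum norm or the Hausdorff distance do not have. For these we first form a list of candidates, as in the reductions of \cite{hopkins2022} and \cite{bendavid2023}. The list has exponential length, so testing all its members by a union bound would cost a factor of order $N\log m$. We instead shorten it in stages. The proof of Theorem \ref{thm:compare} shows that the candidates surviving a stage lie in few balls, and we keep one from each ball.

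\begin{theorem}[Arbitrary metric losses]\label{thm:metric}
For every $\delta\in(0,1]$ there are $c_\delta,C_\delta>0$, depending only on $\delta$, with the following property. Suppose that
\[
N(N\log_2m)^\delta\le c_\delta N^* .
\]
For any labelled estimator $\tilde\vartheta$ with values in a separable metric space and any $r>0$, there is a randomized estimator $\hat\vartheta(Z_1,\ldots,Z_n)$ such that
\[
P\{\dist(\hat\vartheta,\vartheta)\le C_\delta r\}\ge0.8
\]
whenever Assumption \ref{assum:groups} holds and $\tilde\vartheta$ is $r$-accurate for $\vartheta$.
\end{theorem}

\section{Applications to linear regression}\label{sec:4}

\subsection{Covariates that shift with the intercept}
When the covariates shift together with the intercept, misaligned windows cause bias. Consider \eqref{eq:lr} with one covariate, windows of size $n_0\ge2$ and groups of length $n_0+1$. In group $j$, let $\nu_i=(-1)^j$ and $x_i\sim\mathcal N((-1)^j,1)$, with independent standard normal errors.

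For each $1\le s<n_0$, a limiting fraction $1/(n_0+1)$ of the windows has a change after position $s$. In such a window, the group means contribute $4s(n_0-s)/n_0$ to the centered sum of squares of $x$ and to its cross product with $\nu$. The average contribution is $2(n_0-1)/3$, while the noise in $x$ contributes $n_0-1$ to the sum of squares. The EMMB estimator therefore converges to $\beta+2/5$. This design is outside the assumptions of \cite{li2026}, but it is covered by Theorem \ref{thm:upper}.

\begin{proposition}\label{prop:gauss}
Suppose that Assumption \ref{assum:groups} holds with $m=2$ in model \eqref{eq:lr}. In group $j$, let $\nu_i=c_j$, $\mathbf x_i\sim\mathcal N(\mathbf a_j,\mathbf I_p)$ and, independently, $\varepsilon_i\sim\mathcal N(0,\sigma_j^2)$. Here $\sigma_j\le\overline\sigma$, and $\mathbf a_j$ and $c_j$ are arbitrary. If $n\ge Cp\sqrt k$, then an estimator that knows $k$ and $\overline\sigma$ satisfies
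\[
\|\hat{\bm\beta}-\bm\beta\|\le C\overline\sigma\bigl(p\sqrt k/n\bigr)^{1/2}
\]
with probability at least $0.8$.
\end{proposition}

For fixed $p$ and $\overline\sigma$, the bound tends to zero even if the distribution changes after every second observation. We do not claim that it is optimal for this regular model.

\subsection{Bounded errors}
Suppose now that the errors are known only to lie in an interval, as under a maximal distribution \citep{peng2019}, and that they may depend on the covariate. The worst case of Section \ref{sec:3} then occurs within model \eqref{eq:lr}.

\begin{proposition}\label{prop:bounded}
Let $k\ge C$, $n\ge2k$ and $N\ge Cn/\sqrt k$. There is a separating problem for $(n,k,2,N)$ whose configurations satisfy \eqref{eq:lr} with $|x_i|\le1$, $|\varepsilon_i|\le2$ and an intercept that is constant on groups with $|\nu_i|\le2$. The slope is $-1$ on $\cC_0$ and $1$ on $\cC_1$.
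\end{proposition}

\section{Conclusion}\label{sec:5}
For independent observations in at most $k$ consecutive groups of length at least $m$, an unsegmented sequence is worth $N^*$ labelled groups in the worst case, up to absolute constants, for testing and for estimation in a Hilbert norm. Any guarantee of this kind for short panels with at most $cN^*$ groups thus yields a guarantee under latent group heterogeneity, without any change point being located.

Three questions remain open. First, we do not know whether $\delta$ can be removed from Theorem \ref{thm:metric}. Second, $\hat Q$ can have exponentially many atoms, and it would be useful to know which efficient labelled estimators have efficient conversions. Third, the proofs use independence within groups, so models with lagged responses are not covered.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Write $h(A)=\int h\,d\delta_A$. Let $G$ be a window that contains $i$ and lies inside the group of $i$. For $j\in G\setminus\{i\}$, put
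\[
W_{ij}=\begin{cases}[j-m,j-1],&j>i,\\ [j+1,j+m],&j<i,\end{cases}
\qquad V_{ij}=(W_{ij}\cup\{j\})\setminus\{i\}.
\]
As $j$ varies, $W_{ij}$ runs through the windows other than $G$ that contain $i$. Likewise, $W_{ij}\cup\{j\}$ runs through the intervals of length $m+1$ that have $i$ as an interior point. Therefore
\begin{equation}\label{eq:tele}
\int h\,d\xi_i=h(G)+\sum_{j\in G\setminus\{i\}}\{h(W_{ij})-h(V_{ij})\}.
\end{equation}
Let $\E_i$ denote integration over $Z_i$ alone, and put $\Delta_i=1-\E_i$. Since $P_i=P_j$, we have $\E_ih(W_{ij})=\E_jh(V_{ij})$, and hence
\begin{equation}\label{eq:diff}
h(W_{ij})-h(V_{ij})=\Delta_ih(W_{ij})-\Delta_jh(V_{ij}).
\end{equation}
Taking expectations in \eqref{eq:tele} gives $\E\xi_i=P_i^{\otimes m}$.

Say that a random linear functional $X(h)$ has size at most $a$ if $\E X(h)^2\le a^2\int h^2d\lambda$ for all $h$, where $\lambda$ is some mixture of the measures $\E\delta_A$ with $A\subset\bar B_l$. For a clean block every such mixture equals $M_l$. Sizes are subadditive, because $(\sum X_t)^2\le(\sum a_t)\sum X_t^2/a_t$. Also, $h(A)$ has size at most one.

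Each half of $B_l$ meets at most two groups. Hence $B_l$ splits into at most four sets $I$, each contained in a window $G$ that lies inside one group. It suffices to show that $\sum_{i\in I}\int h\,d\xi_i$ has size at most $7.5m^{3/2}$, since $(4\cdot7.5m^{3/2}/(2m))^2=225m$.

By \eqref{eq:tele} and \eqref{eq:diff}, this sum equals $|I|h(G)+X-Y+X'-Y'$, where
\[
X=\sum_{j\in G}\sum_{i\in I,\,i<j}\Delta_ih(W_{ij}),\qquad
Y=\sum_{j\in G}\Delta_j\sum_{i\in I,\,i<j}h(V_{ij}),
\]
and $X',Y'$ are the mirror images with $i>j$. The term $|I|h(G)$ has size at most $m$. The $j$th summand of $Y$ depends only on $Z_1,\ldots,Z_j$ and is annihilated by $\E_j$, so the summands are orthogonal. Thus $\E Y^2\le m\sum_{j\in G}\sum_{i\in I,\,i<j}\E h(V_{ij})^2$, and $Y$ has size at most $m^{3/2}$.

For $X$, condition on the observations outside $G=[g,g+m-1]$. For $1\le s<m$, let $f_s=h([g+s-m,g+s-1])$ if this window meets $I$, and $f_s=0$ otherwise. Then $f_s$ is a symmetric function of the first $s$ observations of $G$, and
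\[
X=\Bigl(\sum_{i\in I}\Delta_i\Bigr)\sum_sf_s .
\]
Let $f_{s,d}$ be the part of degree $d$ in the orthogonal decomposition of \cite{hoeffding1948}. It is the sum of one degenerate kernel over the $d$-subsets of the first $s$ observations. The operator $\sum_{i\in I}\Delta_i$ multiplies the component indexed by a set $A$ by $|A\cap I|\le|A|$. With conditional $L^2$ norms, it follows that $\|X\|^2\le\sum_{d\ge1}d^2\|\sum_sf_{s,d}\|^2$.

For $d\le s\le t$, only common subsets contribute to $\langle f_{s,d},f_{t,d}\rangle$. Hence
\[
|\langle f_{s,d},f_{t,d}\rangle|\le\Bigl\{\binom sd\Big/\binom td\Bigr\}^{1/2}\|f_{s,d}\|\|f_{t,d}\|\le e^{-d(t-s)/(2m)}\|f_{s,d}\|\|f_{t,d}\| .
\]
The symmetric matrix $(e^{-d|t-s|/(2m)})_{s,t}$ has row sums at most $1+4m/d\le5m/d$. Therefore
\[
\|X\|^2\le\sum_{d\ge1}5md\sum_s\|f_{s,d}\|^2\le5m^2\sum_s\|f_s\|^2 .
\]
Removing the conditioning shows that $X$ has size at most $\sqrt5\,m^{3/2}$. The same bounds hold for $X'$ and $Y'$, and $1+2+2\sqrt5<7.5$.
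\end{proof}

Theorem \ref{thm:metric} needs several copies of $\hat Q$, so we prove Theorem \ref{thm:compare} in a slightly more general form. Fix an integer $F\ge1$ and assume that $x:=FN/N^*\le c$. Carry out Step 2 with $\rho=80FN/L$, and assign each block independently and uniformly to one of $F$ folds. Let $\hat Q_s$ be built from the active blocks of fold $s$. The case $F=1$ is Step 2 itself.

Since $n/m\ge N^*\ge1/c$, for small $c$ we have $L\ge n/(4m)$ and
\begin{equation}\label{eq:rho}
\rho\le\frac{320\,x}{\sqrt{k\min(k,m)}}\le\frac12 .
\end{equation}
Let $\cA$ be the $\sigma$-field generated by the coins, the folds and the order. Put $\pi_l=(1-\rho)\delta_*+\rho M_l$. Let $\Pi_s$ be the probability measure obtained by replacing each $\omega_l$ by $\pi_l$ in the definition of $\hat Q_s$.

\begin{lemma}\label{lem:ideal}
We have $\TV(\E\Pi_s,M^{\otimes N})\le Cx+e^{-16N}$.
\end{lemma}

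\begin{proof}
A draw from $\E\Pi_s$ is produced as follows. Let $\sigma_l=1$ if block $l$ is active, belongs to fold $s$ and passes an independent trial with success probability $\rho$. Let $\sigma_l=0$ otherwise. Draw independently from $M_l$ for each $l$ with $\sigma_l=1$, shuffle the results, and keep the first $N$, returning the default if there are too few.

The sequence $\sigma$ is stationary and $1$-dependent, with $\sigma_l\sigma_{l+1}=0$ and $\E\sigma_l=q:=20N/L\le\rho/4$. (Its law is the measure of \cite{shearer1985} on a path.) Divide the blocks into fewer than $2k$ runs: the blocks contained in one group form a run, and every other block is a run by itself. Since $M_l$ is constant on runs, the law of the output depends on $\sigma$ only through its totals over the runs.

We first make the runs independent. Let $U=(\sigma_j)_{j\le l}$ and $V=(\sigma_j)_{j>l}$. Obtain $U^0$ and $V^0$ by setting $\sigma_l$ and $\sigma_{l+1}$ to zero. Because $\sigma_l\sigma_{l+1}=0$, any $f$ with $0\le f\le1$ satisfies
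\[
f(U,V)=f(U^0,V)+f(U,V^0)-f(U^0,V^0).
\]
Each pair on the right consists of independent vectors. If $V$ is replaced by an independent copy, the right side keeps its expectation. The identity then fails only on an event of probability $q^2$, and by at most $2$. So this replacement costs at most $2q^2$ in total variation, and making all runs independent costs at most $4kq^2$.

Next, let $g_j(z)$ be the generating function of the total over $j$ consecutive blocks, and put $y=q(z-1)$. Then $g_j=g_{j-1}+yg_{j-2}$ and $g_{-1}=g_0=1$. At $y=-1/(4\cos^2\theta)$, the solution is $\sin((j+2)\theta)/\{(2\cos\theta)^{j+1}\sin\theta\}$. This locates all roots of $g_j$ and gives
\[
g_j(z)=\prod_{a=1}^{\lfloor(j+1)/2\rfloor}\Bigl\{1+4q(z-1)\cos^2\frac{a\pi}{j+2}\Bigr\}.
\]
Each run total is therefore distributed as a sum of independent Bernoulli variables with means $p_a\le4q\le1/2$.

By Theorem 1 of \cite{khj2005}, the Kullback--Leibler divergence of such a sum from the Poisson law with the same mean is at most $(\sum p_a)^{-1}\sum p_a^3/(1-p_a)$. Here this is at most $32q^2$. By Pinsker's inequality, replacing all run totals by independent Poisson variables costs at most $6q\sqrt k$.

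After these replacements, the shuffled list consists of a Poisson$(20N)$ number of independent draws from $M'=L^{-1}\sum_lM_l$. It has fewer than $N$ entries with probability at most $e^{-20N}(20e)^N\le e^{-16N}$. Finally, fewer than $6m$ indices lie outside the blocks, so $\TV(M'^{\otimes N},M^{\otimes N})\le6mN/n\le6x$. The claim follows because $q\sqrt k\le Cx$ by \eqref{eq:rho}.
\end{proof}

\begin{lemma}\label{lem:dom}
Given $\cA$, different folds use disjoint sets of observations. There are $\cA$-measurable measures $\Lambda_s\ge\Pi_s$, each of total mass at most $1+Cx\le2$, such that every bounded measurable real function $\phi$ satisfies
\[
\E\Bigl[\Bigl(\int\phi\,d\hat Q_s\Bigr)^2\Bigm|\cA\Bigr]\le\int\phi^2\,d\Lambda_s .
\]
\end{lemma}

\begin{proof}
The measure $\omega_l$ depends only on the observations in $\bar B_l$. These sets are disjoint for blocks that are not adjacent, which gives the first claim.

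Put $\eta=\min(\rho,225m\rho^2)$. We show that
\begin{equation}\label{eq:one}
\E\Bigl(\int f\,d\omega_l\Bigr)^2\le\int f^2\,d(\pi_l+R_l)
\end{equation}
for all bounded measurable $f$, where $R_l\ge0$ has mass at most $\eta$ and vanishes for clean blocks. If $225m\rho>1$, then $\omega_l$ is a probability measure. Jensen's inequality gives \eqref{eq:one}, with $R_l=\rho\,\E\zeta_l$ for blocks that are not clean.

Now let $225m\rho\le1$, and put $\bar f=\int f\,d\pi_l$. Both $\zeta_l$ and $M_l=\E\zeta_l$ have mass one. So for every constant $a$,
\[
\int f\,d\omega_l=\bar f+\rho\int(f-a)\,d(\zeta_l-M_l).
\]
Lemma \ref{lem:block} then gives
\[
\E\Bigl(\int f\,d\omega_l\Bigr)^2\le\bar f^2+225m\rho^2\int(f-a)^2d\lambda_l .
\]
For a clean block, take $a=\bar f$. Since $225m\rho^2\lambda_l\le\rho M_l\le\pi_l$, the right side is at most $\bar f^2+\int(f-\bar f)^2d\pi_l=\int f^2d\pi_l$. For any other block, take $a=0$ and $R_l=\eta\lambda_l$. This proves \eqref{eq:one}.

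Given $\cA$, the measures $\omega_l$ of the active blocks are independent. Condition on all but one of them, apply \eqref{eq:one} in that coordinate, and repeat. This proves the stated inequality, where $\Lambda_s$ is the image under $S$ of $\bigotimes(\pi_l+R_l)$, taken over the active blocks of fold $s$.

Each change point affects at most two of the sets $\bar B_l$, so $\Lambda_s$ has mass at most $(1+\eta)^{2k}$. By \eqref{eq:rho}, we have $k\eta\le k\rho\le320x$ if $k\le m$, and $k\eta\le225km\rho^2\le Cx^2$ if $k>m$. For small $c$, the mass is therefore at most $1+Cx\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
By Lemmas \ref{lem:ideal} and \ref{lem:dom}, every measurable $f$ with $0\le f\le1$ satisfies
\begin{equation}\label{eq:annealed}
\E\int f\,d\Lambda_s\le\int f\,dM^{\otimes N}+Cx+e^{-16N}.
\end{equation}
Take $F=1$. Apply Lemma \ref{lem:dom} to the coordinates of $\phi$ in an orthonormal basis, add the results, and use \eqref{eq:annealed} with $f=\|\phi\|^2/\sup\|\phi\|^2$.
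\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $c$ so that $CN/N^*+e^{-16N}\le0.01$. Let $\phi=\Phi(\tilde\vartheta)-\Phi(\vartheta)$. Then $\|\phi\|^2\le\min\{2,\|\tilde\vartheta-\vartheta\|^2/(100r^2)\}$. Since $\hat Q$ has mass one, Theorem \ref{thm:compare} gives
\[
\E\|\hat\Phi-\Phi(\vartheta)\|^2\le0.01+2(0.01)+2(0.01)=0.05 .
\]
Hence $\|\hat\Phi-\Phi(\vartheta)\|<1/2$ with probability at least $0.8$. On this event Step 3 finds a point, by continuity of $\Phi$, and $\|\Phi(\hat\vartheta)-\Phi(\vartheta)\|<1$. This implies $\|\hat\vartheta-\vartheta\|<r\sqrt{200\log2}<12r$.
\end{proof}

The lower bounds use the extension property of random structures \citep{fagin1976} in a counting form. A colouring of a finite set assigns $0$ or $1$ to each of its $m$-subsets. An embedding is an injection that preserves colours.

\begin{lemma}\label{lem:embed}
For all $v\ge m\ge2$ and $\alpha>0$, there is a finite coloured set $\Omega$ with the following property. Every coloured set $V$ with $|V|\le v$ embeds in $\Omega$. For every $V'\subset V$, the restriction to $V'$ of a uniformly random embedding of $V$ is within total variation $\alpha$ of a uniformly random embedding of $V'$.
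\end{lemma}

\begin{proof}
Colour the $m$-subsets of $\Omega$ by fair coins. Fix $j<v$ distinct points, and prescribe the colours of the $\binom j{m-1}$ sets that they form with a new point. The number of new points that fit is binomial with parameters $|\Omega|-j$ and $2^{-\binom j{m-1}}$. There are polynomially many such prescriptions. By Hoeffding's inequality, as $|\Omega|\to\infty$ there are colourings for which all these counts are within a factor $1+o(1)$ of their means.

Add the points of $V\setminus V'$ one at a time. Then all embeddings of $V'$ have the same positive number of extensions to $V$, up to a uniform factor $1+o(1)$. This proves both claims.
\end{proof}

We also use a standard comparison of mixtures. Suppose that a random object consists of $T$ independent pieces with density $f_\vartheta$, together with an independent piece whose law does not depend on $\vartheta$. Squared Hellinger distance is subadditive over products, so the laws for $\vartheta=0$ and $\vartheta=1$ satisfy
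\begin{equation}\label{eq:lecam}
\TV^2\le T\,\Gamma,\qquad\Gamma=\int\frac{(f_0-f_1)^2}{f_0+f_1}.
\end{equation}
Moreover, suppose that two priors give probability at least $0.98$ to $\cC_0$ and $\cC_1$, respectively, and that the resulting laws of the data are within total variation $0.1$. Then the two worst-case errors of any test add up to at least $0.86$, so (ii) of Definition \ref{def:sep} holds.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We choose a small absolute constant $\kappa\le6^{-3}$, then a large $k_0$, and then $C$.

Suppose first that $k<k_0$. Let the observations be i.i.d., equal to $\vartheta$ with probability $1/(10n)$ and to a neutral symbol otherwise. Let $\psi$ return the first symbol that is not neutral. The two laws are within total variation $0.1$, and $M(\psi=\vartheta)\ge m/(20n)\ge1/(20k_0N^*)$. This gives (i) and (ii).

Now let $k\ge k_0$, and define $d$, $\gamma$ and $T$ by
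\[
d=\min(m,3),\qquad\gamma^d=\kappa\min\{1,\sqrt{m/k}\},\qquad T=\lfloor(k-1)/4\rfloor .
\]
Then $\gamma\le1/6$ and $T\ge k/8$.

\emph{Groups and types.} Every observation has a type in $\{0,\ldots,d\}$, drawn independently from a distribution attached to its group. An $m$-set is called complete if it contains each of the types $1,\ldots,d$ exactly once. The sequence consists of $T$ stretches of length $4m$, followed by one group in which every type is $0$. Independently, each stretch is one of the following two kinds with probability $1/2$. Positions are counted within the stretch.
\begin{itemize}
\item \emph{Signal.} Choose $l$ uniformly from $[m+1,2m]$. The groups are $[1,l]$, $W_l=[l+1,l+m]$ and $[l+m+1,4m]$. In $W_l$ each nonzero type has probability $\gamma/m$. The other two groups have type $0$ only.
\item \emph{Decoy.} Choose $l$ uniformly from $[m+1,3m]$, and choose a nonempty proper subset of $\{1,\ldots,d\}$ uniformly. The groups are $[1,l]$ and $[l+1,4m]$. Each type in the subset has probability $1/(16m)$ in the first group, and each other nonzero type has probability $1/(16m)$ in the second. The remaining probability is on type $0$.
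\end{itemize}
There are at most $k$ groups, all of length at least $m$. Only the groups $W_l$ can produce all $d$ nonzero types.

\emph{The observations.} Take a large integer $b$, and let $V$ be the set of triples consisting of a group, a type and a number in $[1,b]$. Give an $m$-subset of $V$ the colour $\vartheta$ if it is complete and all its elements have the same group. Colour every other $m$-subset by an independent fair coin. Let $\iota$ be a uniformly random embedding of $V$ in the set $\Omega$ of Lemma \ref{lem:embed}, with $v=4kb$ and $\alpha=0.01$.

Observation $i$ draws its type $\tau_i$ and an independent uniform number in $[1,b]$. With its group, these define $v_i\in V$. We observe $Z_i=(\iota(v_i),\tau_i)$. Given the groups, their type distributions, the colouring and $\iota$, this is a configuration satisfying Assumption \ref{assum:groups}. We have thus defined a prior for each $\vartheta$. Let $\cC_\vartheta$ contain the configurations obtained with at least $T/4$ signal stretches. It has prior probability at least $0.99$ for large $k_0$.

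\emph{Properties (i) and (iii).} If $m$ observations have complete types and distinct first coordinates, let $\psi$ return the colour of these coordinates in $\Omega$. Otherwise let it return $?$. On observations from one group it never returns $1-\vartheta$. For a group $W_l$ and large $b$, it returns $\vartheta$ with probability at least
\[
\Bigl(1-\frac{m^2}b\Bigr)\frac{m!}{(m-d)!}\Bigl(\frac\gamma m\Bigr)^d\Bigl(1-\frac{d\gamma}m\Bigr)^{m-d}\ge\Bigl(1-\frac{m^2}b\Bigr)\frac{\gamma^d}9\ge\frac{\gamma^d}{10}.
\]
Since $k\gamma^d=\kappa\sqrt{k\min(k,m)}$, on $\cC_\vartheta$ we have
\[
M(\psi=\vartheta)\ge\frac{Tm}{4n}\cdot\frac{\gamma^d}{10}\ge\frac{\kappa}{320N^*}.
\]
This gives (i) for large $C$. The event in (iii) fails with probability at most $\exp(-T\gamma^d/40)\le\exp(-\kappa\sqrt k/320)$, which is below $0.01$ for large $k_0$.

\emph{Property (ii).} For large $b$, the $n$ uniform numbers are distinct with probability at least $0.99$. Condition on this event, which is independent of the rest of the construction. Let $e_A$ be the colour of $\{v_i:i\in A\}$. By Lemma \ref{lem:embed}, up to total variation $0.01$, the data can be generated from the types and the array $(e_A)$ without knowing $\vartheta$. It therefore suffices to show that the two laws of $(\tau,e)$ are within total variation $0.05$.

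Given the groups and the types, the $e_A$ are independent fair bits, except that $e_{W_l}=\vartheta$ when a signal group $W_l$ is complete. Hence \eqref{eq:lecam} applies, with the stretches as pieces. We take densities with respect to counting measure on types and the uniform law on bits.

Within a stretch, $f_0=f_1$ unless each nonzero type occurs exactly once and some possible $W_l$ covers these $d$ positions. Fix such a type vector $\tau$. Let $D$ be the distance between its first and last nonzero positions. Let $K_\vartheta$ count the $l\in[m+1,2m]$ for which $W_l$ covers these positions and $e_{W_l}=\vartheta$. Then
\[
f_\vartheta=\frac12g(\tau)+\frac{a}{m}K_\vartheta,\qquad a=\Bigl(\frac\gamma m\Bigr)^d\Bigl(1-\frac{d\gamma}m\Bigr)^{m-d},
\]
where $g(\tau)$ is the probability of $\tau$ in a decoy. Under uniform bits, $\E(K_0-K_1)^2\le m$.

A decoy can produce $\tau$ if its cut is at one of the $D$ places that separate the nonzero positions and its subset is the set of types to the left of the cut. There are at most six subsets, so
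\[
g(\tau)\ge\frac D{2m}\cdot\frac16\cdot(16m)^{-d}\Bigl(1-\frac1{8m}\Bigr)^{4m}\ge\frac{D}{24m}(16m)^{-d}.
\]
For each $D<m$ there are at most $d!\cdot2m\binom{D-1}{d-2}$ such vectors $\tau$. Hence $\sum_\tau1/D\le12m^{d-1}$, both for $d=3$ and for $d=m=2$. It follows that
\[
\Gamma\le\sum_\tau\frac{a^2}{m\,g(\tau)}\le24\cdot16^d\gamma^{2d}m^{-d}\sum_\tau\frac1D\le288\cdot16^3\,\frac{\gamma^{2d}}m .
\]
Since $T\gamma^{2d}/m\le\kappa^2$, a small $\kappa$ gives $T\Gamma\le0.05^2$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:long}]
We repeat the last construction with $m=2$, without types, and with $T=\lfloor(k-1)/4\rfloor$ stretches of length $4w$ followed by one final group. Call a pair of colour $1$ an edge, and put $\eta=\kappa_w/\sqrt k$.

A signal stretch has groups of lengths $w$, $2w$ and $w$. Each pair of elements of $V$ belonging to its middle group is an edge independently with probability $\vartheta\eta$. A decoy has one cut, after a position uniform on $[w+1,3w]$. Each pair joining its two groups is an edge independently with probability $1/2$. There are no other edges. Let $\psi$ be $1$ on an edge and $?$ otherwise. To obtain a rule that can also return $0$, take the product of this construction with an independent copy of it. The copy uses the same groups, and has $1-\vartheta$ in place of $\vartheta$. Let $\psi$ return $0$ on a pair that is an edge in the copy only.

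On a pair from one group, $\psi$ never returns $1-\vartheta$. For large $k_w$ and $b$, with prior probability at least $0.98$, there are at least $T/4$ signal stretches and $\psi$ returns $\vartheta$ with probability at least $\eta/2$ in each of their middle groups. Let $\cC_\vartheta$ consist of these configurations. Then $M(\psi=\vartheta)\ge wT\eta/(4n)$, which gives (i). Property (iii) fails with probability at most $e^{-T\eta/8}$, which is below $0.01$ for large $k_w$.

As before, Lemma \ref{lem:embed}, now with a smaller $\alpha$ and a larger $b$, reduces (ii) to comparing the two graphs observed on each stretch. We have $f_0=f_1$ unless all edges lie inside $[w+1,3w]$. An outcome of this kind with at most one edge in total has decoy probability at least $c_w$, and $|f_0-f_1|\le C_w\eta$. For an outcome with two or more edges, the summand of $\Gamma$ is at most $|f_0-f_1|\le\eta^2$. Hence $T\Gamma\le C_wk\eta^2=C_w\kappa_w^2$, and (ii) holds for small $\kappa_w$.
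\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
Put
\[
U=N\log_2m,\qquad J=1+\lceil3/\delta\rceil,\qquad t=\lceil t_\delta U^{1/(J-1)}\rceil,
\]
where $t_\delta\ge8$ is chosen below. Run $\tilde\vartheta$ on $t$ independent labelled samples. Return a result that lies within $2r$ of more than half of the results, or the first result if there is none \citep{nemirovsky1983}. The resulting estimator $\tilde\vartheta'$ uses $tN$ groups. With $r_0=3r$, the event $E=\{\dist(\tilde\vartheta',\vartheta)>r_0\}$ has probability at most $2^t(0.01)^{t/2}=5^{-t}$ under $M^{\otimes tN}$.

Apply Lemmas \ref{lem:ideal} and \ref{lem:dom} with $tN$ in place of $N$ and with $F=Jt+1$ folds. Thus $x=FtN/N^*$. By \eqref{eq:annealed},
\[
\E\Pi_s(E)\le\E\Lambda_s(E)\le\alpha:=5^{-t}+e^{-16t}+Cx .
\]

\emph{The initial list.} In the last fold, keep each active block with probability $\rho$, and choose a uniform index in each of the first $tN$ blocks kept. For every way of choosing one window containing each of these indices, evaluate $\tilde\vartheta'$ on the chosen windows. If too few blocks are kept, use the default sample. This gives a list $\cL_0$ with $\log_2|\cL_0|\le a_0:=tU$.

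One of these choices takes, for each index, the leftmost window that contains it and lies in its group. That sample has law $\E\Pi_F$. So $\cL_0$ contains a point within $r_0$ of $\vartheta$, except with probability $\alpha$.

\emph{The stages.} Stage $j=1,\ldots,J$ uses $t$ new folds. For $\theta\in\cL_{j-1}$, let
\[
E_\theta=\{\dist(\tilde\vartheta',\theta)\le r_{j-1}+r_0\}.
\]
Say that $\theta$ survives if $\hat Q_s(E_\theta)\ge1/2$ in all $t$ folds. Let $\cL_j$ be a maximal set of survivors with pairwise distances greater than $2(r_{j-1}+r_0)$. Put
\[
r_j=3r_{j-1}+2r_0,\qquad a_j=4+a_{j-1}/t .
\]
The output is the first point of $\cL_J$, or an arbitrary point if this list is empty. Given $\cA$, the folds of stage $j$ are independent of $\cL_{j-1}$. We may therefore apply Lemma \ref{lem:dom} conditionally on that list.

Suppose that $\cL_{j-1}$ contains a point within $r_{j-1}$ of $\vartheta$, and let $\theta$ be the first one. Then $E_\theta^c\subset E$. Since $\hat Q_s$ has mass one, $\theta$ fails in fold $s$ with conditional probability at most $4\Lambda_s(E)$. If it survives, maximality shows that $\cL_j$ has a point within $r_j$ of $\vartheta$. Consequently $\cL_J$ is nonempty, except with probability $(4F+1)\alpha$.

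Next let $\bar\Lambda_j$ be the average of $\Lambda_s$ over the folds of stage $j$. Any candidate $\theta$ survives with conditional probability at most
\[
\prod_s4\Lambda_s(E_\theta)\le\{4\bar\Lambda_j(E_\theta)\}^t .
\]
If $\log_2|\cL_{j-1}|\le a_{j-1}$, a union bound shows that, except with probability $2^{-t}$, every survivor satisfies
\begin{equation}\label{eq:heavy}
\bar\Lambda_j(E_\theta)\ge2^{-3-a_{j-1}/t}.
\end{equation}
The events $E_\theta$ with $\theta\in\cL_j$ are disjoint, and $\bar\Lambda_j$ has mass at most $2$. Thus \eqref{eq:heavy} implies $\log_2|\cL_j|\le a_j$. By induction, \eqref{eq:heavy} holds at every stage, except with probability $J2^{-t}$.

\emph{The output.} We have $a_{J-1}\le8+t^{2-J}U\le2t$. By \eqref{eq:heavy}, every $\theta\in\cL_J$ satisfies $\bar\Lambda_J(E_\theta)\ge1/32$. If $\dist(\theta,\vartheta)>r_{J-1}+2r_0$, then $E_\theta\subset E$, and so $\bar\Lambda_J(E)\ge1/32$. This has probability at most $32\alpha$.

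Hence the output is within $r_{J-1}+2r_0\le3^{J+1}r$ of $\vartheta$, except with probability
\[
(4F+33)\bigl(5^{-t}+e^{-16t}+Cx\bigr)+J2^{-t}.
\]
Choose $t_\delta$ so that the terms not involving $x$ add up to at most $0.1$ for all $t\ge t_\delta$. Finally, $Fx\le4J^2t^3N/N^*\le32J^2t_\delta^3\,NU^\delta/N^*$. A small $c_\delta$ therefore ensures that $x\le c$ and that the remaining term is at most $0.1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
In a labelled pair, $\mathbf x-\mathbf x'\sim\mathcal N(\mathbf 0,2\mathbf I_p)$ in every group. The difference $\varepsilon-\varepsilon'$ is independent of it, has mean zero, and has variance at most $2\overline\sigma^2$. Take $N=\lfloor cN^*\rfloor$, which is of order $n/\sqrt k$ and is at least $2p+2$ when $C$ is large. By the formula for the mean of an inverse Wishart matrix, least squares on the $N$ differences satisfies
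\[
\E\|\tilde{\bm\beta}-\bm\beta\|^2\le\frac{\overline\sigma^2p}{N-p-1}\le\frac{2\overline\sigma^2p}N .
\]
By Markov's inequality it is $r$-accurate with $r=10\overline\sigma\sqrt{2p/N}$. Theorem \ref{thm:upper} gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bounded}]
Let $\cZ$ consist of $o=(0,0)$ and the four points $(x,y)=(\pm1,\pm3)$. Use $T=\lfloor(k-1)/3\rfloor$ independent stretches of length six, followed by one group concentrated at $o$.

With probability $\eta=\kappa/\sqrt k\le1/2$, a stretch is a signal. It then has three groups of length two. The outer groups are concentrated at $o$, and the middle group is uniform on $\{(1,3\beta),(-1,-3\beta)\}$. All three have intercept $0$ and errors bounded by $2$.

Otherwise the stretch is a decoy. Choose $z$ and $z'$ independently and uniformly from the four points other than $o$. Use two groups of length three, uniform on $\{o,z\}$ and $\{o,z'\}$. For either slope, the value of $y-\beta x$ at each of the four points lies in $\{\pm2,\pm4\}$. Taking half of this value as the intercept shows that each decoy group satisfies the model for both slopes.

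If two observations are distinct and both differ from $o$, let $\psi$ select the slope given by the sign of $xy$ at the first of them. Otherwise let it return $?$. On a pair from one group this rule is never wrong. In the middle group of a signal it is decisive with probability $1/2$.

Let $\cC_0$ and $\cC_1$ consist of the configurations with at least $T\eta/2$ signals. For large $k$, they have prior probability at least $0.99$, and $M(\psi=\vartheta)\ge T\eta/(2n)$ on $\cC_\vartheta$. This gives (i). Property (iii) fails with probability at most $2^{-T\eta/2}$, which is below $0.01$ for large $k$.

Every outcome of a signal has the form $(o,o,z,z',o,o)$, which has probability at least $2^{-10}$ in a decoy. Hence $\Gamma\le2^{10}\eta^2$ in \eqref{eq:lecam}, and (ii) follows for a small absolute constant $\kappa$.
\end{proof}

\end{document}
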